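# A Short Proof of the Regret Bound for Stochastic Primal-Dual Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic primal-dual decoding builds a recommendation slate one item at a time, using an exponentially updated multiplier to steer it towards an auxiliary target. Its main guarantee, due to Moor et al., is a high-probability regret bound. Their proof compares two rewards through the Lagrangian dual and ends with a Taylor estimate that needs a small step size and a bounded multiplier.

We give a short direct proof. The loss at each step has two elementary upper bounds, and the mean value theorem supplies a convex combination of them in which the multiplier telescopes exactly. The resulting bound holds for every step size, has explicit constants and does not involve the size of the multiplier.

We cover both the model as originally stated, where items cannot repeat, and the model analysed in the original proof, where they can. An example shows that the bound fails if repeats are forbidden and scores are unnormalised. We recover it in that case when the item attributes are binary.

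## 1 Introduction

A generative recommender system (RS) often has to fill a slate of $K$ positions from $M$ items while meeting a target defined over item attributes. Moor et al. [1] do this at inference time. Their decoder adds a multiple of each item's attribute value, or *bid*, to its relevance score, and adjusts the multiplier with step size $\eta$ after every selection.

Their main theorem [1, Statement 2] concerns scores that drift by Gaussian increments of standard deviation $\sigma$. It says that, with probability at least $1-\delta$, the regret is

$$
O\Big(\frac1\eta+\eta K+\frac43\,\sigma K^{3/2}\sqrt{2\log\frac{2MK}{\delta}}\Big). \tag{1}
$$

The proof in [1] has four stages: an upper bound on the optimal reward by a dual function, a lower bound on the decoder's reward by the same function, a lemma joining the two, and a second-order expansion of the update. The last stage restricts $\eta$ and leaves an upper bound $\bar\lambda$ on the multiplier inside the constant of (1).

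In this work, we compare each selection with the average item of the optimal slate. Once drift is discounted, the loss is at most $1$. It is also at most the multiplier times the surplus of the selected bid. One weighted average of these two inequalities gives (1).

We make three contributions:

- **A Short Regret Proof:** We prove (1) without a dual function or a second-order expansion, and with no condition on $\eta$ or $\bar\lambda$ (Statement 2). The whole proof is in Appendix A.2 and uses no other result of the paper.
- **The Role of Repeated Items:** The algorithm of [1] excludes items already selected, whereas its analysis does not. We prove (1) in both settings. We also show that it fails for distinct items with unnormalised scores (Statement 4), but holds there if bids are binary (Statement 3).
- **A Corrected Violation Bound:** The companion result [1, Statement 1] is false as stated. We prove a corrected form (Statement 1).

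Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the guarantees, Section 5 shows their limits, and Section 6 concludes.

## 2 Related Work

We describe the closest analyses and the ideas we take from them.

*Primal-Dual Decoding.* The algorithm, the drift model and the bound (1) are due to Moor et al. [1]. We also keep their union bound for the drift. Tomasi et al. [2] use the same kind of update to guide discrete diffusion models, which we do not treat.

*Dual Mirror Descent.* The analysis in [1] follows Balseiro, Lu and Mirrokni [3] and Feng, Padmanabhan and Wang [4]. The latter is the closest earlier work. For a bidding problem, it already analyses the exponential update without a bound on the multiplier. Its argument uses weak duality, local strong convexity of a Bregman divergence, and separate estimates for rising and falling multipliers at a small step size. We replace these estimates with one convex combination, a step we have not seen elsewhere. The threshold idea behind Statement 1 comes from [4] and [1].

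*Potential Arguments.* Comparing a greedy choice with a randomised feasible choice is standard in drift-plus-penalty analysis; see Neely [5]. Exponential potentials are familiar from multiplicative weights [6] and constrained online learning [7]. Statement 3 adapts the classical exchange argument for greedy algorithms.

## 3 Slate Generation as Online Allocation

Fix a prompt. Item $j\in\{1,\dots,M\}$ has a *base score* $p_j$, which is its relevance given the prompt alone, and a bid $b_j\ge0$. Its relevance at position $k$ is $q_{kj}$. We write $b_{\max}=\max_j b_j$.

A *slate* $(j_1,\dots,j_K)$ earns the *reward* $\sum_k q_{k,j_k}$. Given a target $R\ge0$, its *violation* is $R-\sum_k b_{j_k}$, and it is *feasible* if the violation is at most zero. We assume throughout that a feasible slate exists. The per-position target $\rho=R/K$ then satisfies

$$0\le\rho\le b_{\max}.$$

The *regret* of a decoder is the largest reward of a feasible slate, chosen in hindsight, minus the decoder's reward.

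Two settings occur in [1].

- **Setting I (as stated).** Slates consist of distinct items, and the base scores form a probability distribution [1, Section 3 and Algorithm 1].
- **Setting II (as analysed).** Slates may repeat items, and the base scores are arbitrary numbers in $[0,1]$.

Setting II reflects the proof of [1, Statement 4], which compares each selection with the maximum over all items, including those already used.

## 4 Guarantees for the Decoder

We first recall the algorithm and then state its guarantees.

### 4.1 The Decoding Rule

The *candidates* at step $k$ are all items if repeats are allowed, and the items not yet selected otherwise.

> **Algorithm 1** (Moor et al. [1]). Set $\lambda_0=1$. For $k=1,\dots,K$:
>
> 1. Select a candidate $j_k$ maximising $q_{kj}+\lambda_{k-1}b_j$, breaking ties arbitrarily.
> 2. Set $\lambda_k=\lambda_{k-1}\,e^{-\eta(b_{j_k}-\rho)}$.

### 4.2 Theoretical Analysis

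We adopt the temporal consistency assumption in the form used in [1, Appendix A.1.3], where one array of increments serves all slates.

**Assumption 1.** *The scores are $q_{kj}=p_j+\sum_{\ell<k}\epsilon_{\ell j}$, where for each $j$ the increments $\epsilon_{1j},\epsilon_{2j},\dots$ are independent $\mathcal N(0,\sigma^2)$ variables.*

Moor et al. also assume that the base scores are independent across items, which we do not need. We start with the constraint, writing $\log^+u=\max\{0,\log u\}$.

**Statement 1.** *Suppose that repeats are allowed, or that all bids lie in $\{0,1\}$. Suppose also that $b_{\max}>\rho$ and that at each step any two scores differ by at most $L>0$. Then, for every $\eta>0$, the violation of Algorithm 1 is at most*

$$\rho+\frac1\eta\log^+\frac{L}{b_{\max}-\rho}.$$

*Proof.* See Appendix A.1.

For scores in $[0,1]$ we may take $L=1$. This gives the order claimed in [1, Statement 1] whenever the second term dominates. Section 5 shows that an additive term is unavoidable.

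Our main result is the regret bound.

**Statement 2.** *Let Assumption 1 hold, and let $\eta>0$ and $\delta\in(0,1)$. In either setting, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Regret}\le\frac1\eta+c\,\eta K+\frac43\,\sigma K^{3/2}\sqrt{2\log\frac{2MK}{\delta}},
$$

*where $c=1$ in Setting I and $c=b_{\max}$ in Setting II.*

*Proof.* See Appendix A.2.

This is (1) with explicit constants. In place of $c$, the proof in [1] gives $\bar\lambda\bar r^2$, where $\bar r$ bounds $|b_{j_k}-\rho|$, and it requires $\eta|b_{j_k}-\rho|\le1$. Our event of probability $1-\delta$ depends only on the increments. On that event the bound holds for all base scores and bids at once, so it may also be averaged over them, as in [1].

The two settings differ in substance. In Setting I, the base scores of any slate sum to at most $1$, and the bound turns out to hold for every decoder. The update rule matters in Setting II. It also matters in the following result for distinct items, where the bids mark a designated subset as in the experiments of [1].

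**Statement 3.** *Let Assumption 1 hold with arbitrary real base scores. Suppose that repeats are forbidden and all bids lie in $\{0,1\}$. Then, for every $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Regret}\le1+\frac1\eta+\frac43\,\sigma K^{3/2}\sqrt{2\log\frac{2MK}{\delta}}.
$$

*Proof.* See Appendix A.3.

## 5 Limits of the Guarantees

Two examples explain the hypotheses above. In both, $\sigma=0$ and an item is described by its pair $(p_j,b_j)$.

*The Additive Term.* Let $K=1$ and $R=1/4$, with items $(1,0)$ and $(0,1/2)$. For every $\eta$, the decoder selects the first item and has violation $1/4$. The bound claimed in [1, Statement 1] is $O(\eta^{-1}\log4)$, which tends to zero as $\eta$ grows.

*Running Out of Items.* One might hope to combine the distinct items of Setting I with the unnormalised scores of Setting II. Three bid values are enough to rule this out.

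**Statement 4.** *Forbid repeats, and let $K=3n$ and $R=K/2$. Take $n$ items $(1,0)$, $n$ items $(0,1)$ and $2n$ items $(1/5,\beta)$, where $\beta\in\{1/4,3/4\}$. Both instances are feasible. For every $\eta>0$, Algorithm 1 has regret at least $K/15$ if $\beta=3/4$, and violation $K/12$ if $\beta=1/4$.*

*Proof.* See Appendix A.4.

At $\eta=K^{-1/2}$, the bounds of Statements 1 and 2 would both be $O(\sqrt K)$. Neither bound therefore extends to this combined model.

## 6 Conclusions

The regret bound for stochastic primal-dual decoding follows from a union bound, a comparison with the average optimal item, and the mean value theorem. The argument needs no control of the multiplier or the step size. It uses the availability of items in a single inequality, which isolates the effect of forbidding repeats.

With distinct items, unnormalised scores and general bids, Algorithm 1 can use up the wrong items early. It would be useful to find an equally light decoder that accounts for the remaining supply.

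## A Appendix: Proofs

### A.1 Bound on Constraint Violation

The idea is that a large deficit makes the multiplier so large that the deficit cannot grow further.

*Proof of Statement 1.* Suppose that bids are binary, repeats are forbidden and the decoder selects every item of bid $1$. Its slate is then feasible, because some slate is. In every other case, an item of bid $b_{\max}$ is a candidate at each step, so the selection rule gives

$$b_{j_k}\ge b_{\max}-L/\lambda_{k-1}.$$

Let $V_k=\sum_{\ell\le k}(\rho-b_{j_\ell})$, so that $\lambda_k=e^{\eta V_k}$. Let $\alpha=\eta^{-1}\log^+\big(L/(b_{\max}-\rho)\big)$.

If $V_{k-1}\le\alpha$, then $V_k\le\alpha+\rho$. If $V_{k-1}>\alpha$, then the display gives $b_{j_k}>\rho$, so $V_k<V_{k-1}$. Since $V_0=0$, induction yields $V_K\le\alpha+\rho$. ∎

### A.2 Regret Bound

We set the drift aside, bound the loss at each step in two ways, and average the two bounds.

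*Proof of Statement 2.* Let $d_k=\sigma\sqrt{2(k-1)\log(2MK/\delta)}$. The difference $q_{kj}-p_j$ is a centred Gaussian of variance $(k-1)\sigma^2$, so its absolute value exceeds $d_k$ with probability at most $\delta/(MK)$. Hence, with probability at least $1-\delta$,

$$|q_{kj}-p_j|\le d_k\quad\text{for all }k,j. \tag{2}$$

We work on this event. Since $\sum_{k\le K}\sqrt{k-1}\le\frac23K^{3/2}$,

$$D:=\sum_{k=1}^K d_k\le\frac23\,\sigma K^{3/2}\sqrt{2\log\frac{2MK}{\delta}}. \tag{3}$$

Let $\bar p$ be the mean base score of the $K$ entries of an optimal slate, and define the loss $g_k=\bar p-d_k-q_{k,j_k}$. By (2), the optimal reward is at most $K\bar p+D$, and $q_{k,j_k}\ge-d_k$. Therefore

$$\mathrm{Regret}\le2D+\sum_{k=1}^K g_k,\qquad g_k\le\bar p\le1. \tag{4}$$

In Setting I we are done, because $\sum_k g_k\le K\bar p\le\sum_jp_j=1\le1/\eta+\eta K$.

In Setting II, every entry of the optimal slate is a candidate at step $k$. These entries have mean score at least $\bar p-d_k$ at that step, and mean bid at least $\rho$. A maximum is at least an average, so $q_{k,j_k}+\lambda_{k-1}b_{j_k}\ge\bar p-d_k+\lambda_{k-1}\rho$. That is,

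$$g_k\le\lambda_{k-1}(b_{j_k}-\rho). \tag{5}$$

By the mean value theorem,

$$e^{-\eta\rho}-e^{-\eta b_{j_k}}=\eta\,w_k\,(b_{j_k}-\rho),$$

where $w_k=e^{-\eta\xi_k}$ for some $\xi_k\in[0,b_{\max}]$. In particular, $0<w_k\le1$ and $1-w_k\le\eta b_{\max}$. Give weight $w_k$ to (5) and weight $1-w_k$ to the bound $g_k\le1$. The update rule says that $\lambda_{k-1}e^{-\eta b_{j_k}}=\lambda_ke^{-\eta\rho}$, so

$$
g_k\le w_k\lambda_{k-1}(b_{j_k}-\rho)+(1-w_k)\le\frac{e^{-\eta\rho}}{\eta}\,(\lambda_{k-1}-\lambda_k)+\eta b_{\max}.
$$

Summing over $k$, with $\lambda_0=1$ and $\lambda_K>0$, gives $\sum_kg_k\le1/\eta+\eta Kb_{\max}$. The claim follows from (3) and (4). ∎

### A.3 Regret with Binary Bids

Here we pair each selection with an optimal item that is still available. The losses then decay geometrically.

*Proof of Statement 3.* Work on the event (2). Let $O$ be the set of items in an optimal slate, and let $m\ge R$ be the number of them with bid $1$.

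At each step $k$, match $j_k$ with an item $u_k\in O$ that is not yet matched. Choose $j_k$ itself if possible, otherwise an item with the same bid if possible, and otherwise any unmatched item. An item of $O$ is matched no later than it is selected, so $u_k$ is a candidate at step $k$. Thus

$$q_{k,u_k}-q_{k,j_k}\le\lambda_{k-1}(b_{j_k}-b_{u_k}).$$

The right side is positive only if $b_{j_k}=1$ and $b_{u_k}=0$. Call such a step *costly*.

Let $k$ be the $i$-th costly step. All $m$ items of bid $1$ in $O$ are already matched. Every earlier selection of bid $0$ received a partner of bid $0$, because $u_k$ was still unmatched. Those $m$ items were therefore matched with selections of bid $1$. Counting also the earlier costly steps, at least $m+i-1$ items of bid $1$ were selected before step $k$. Hence

$$\lambda_{k-1}\le e^{\eta(R-m-i+1)}\le e^{-\eta(i-1)},$$

and so

$$\sum_{k=1}^K(q_{k,u_k}-q_{k,j_k})\le\frac1{1-e^{-\eta}}\le1+\frac1\eta.$$

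Finally, $(u_1,\dots,u_K)$ is a reordering of the optimal slate, so by (2) their rewards differ by at most $2D$. The claim follows from (3). ∎

### A.4 The Counterexample

*Proof of Statement 4.* Here $\rho=1/2$. Suppose that the multiplier is $1$ and that items of the first two types both remain. These have combined score $1$, while the third type has at most $19/20$.

If the decoder selects $(1,0)$, the multiplier rises above $1$ and it next selects $(0,1)$. If it selects $(0,1)$, the multiplier falls below $1$ and it next selects $(1,0)$. In both cases the multiplier returns to $1$.

The first $2n$ steps therefore exhaust the first two types, and the last $n$ steps select the third. The decoder's reward is $6n/5$ and its total bid is $(1+\beta)n$.

If $\beta=3/4$, the slate of all items of the first and third types has total bid $3n/2=R$ and reward $7n/5$. The regret is thus at least $n/5=K/15$.

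If $\beta=1/4$, the slate of all items of the second and third types has total bid $R$, so the instance is feasible. The decoder's violation is $n/4=K/12$. ∎
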